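# The shape of kernel learning curves: A rule of signs for multiple descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the spectrum constrains the shape of the learning curve of kernel ridge regression. For every trace-class spectrum and every fixed positive ridge, the deterministic variance curve is a monotone time change of the ratio of eigenvalue index to effective rank. This gives a Descartes-type rule for multiple descent: the variance has no more peaks, of any prominence, than this explicit spectral ratio. The rule is sharp.

For inner-product and radial kernels on high dimensional data whose eigenvalue profile is concave on a log-log plot, we prove that the limiting variance has exactly one peak at each polynomial scale $n\asymp d^\ell$. This holds for every regularization exponent in $[0,1]$. The bias of a random target decreases for every spectrum. For harmonic, polynomial and exponential profiles at a fixed ridge, the deterministic risk curve is decreasing, bell-shaped or of double descent type, and has no other shape. A counterexample shows that monotone bias and unimodal variance do not by themselves imply this trichotomy.

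## 1 Introduction

More training data can hurt a kernel estimator. Since double descent was identified [BHMM19], learning curves with several peaks have been obtained from anisotropic covariances [NVKM21, MG21, BM22] and from the polynomial structure of kernels [XHM+22]. Accurate formulas now give the risk at each sample size [CM24, MS24]. They depend on the spectrum through a nonlinear fixed-point equation, however, and do not tell us how many peaks a given spectrum can produce.

Liu, Liao and Suykens [LLS21] proposed a simple picture of kernel ridge regression (KRR) with regularization $\lambda\propto n^{-\vartheta}$. Under harmonic, polynomial or exponential eigenvalue decay, the bias decreases with $n$ and the variance is unimodal or decreasing. The risk is then decreasing, bell-shaped, or of double descent type. Their evidence consists of experiments and of the shapes of upper bounds. An upper bound does not determine the shape of the quantity it bounds, so it remained to be decided whether the picture is true and what replaces it for other spectra.

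We answer both questions. Our findings are as follows.

- **A rule of signs (Theorem 1).** Let $\mu_1\ge\mu_2\ge\cdots$ be the kernel eigenvalues, fix $b=n\lambda$, and let $r_j=(b+\sum_{i>j}\mu_i)/\mu_{j+1}$ be the effective rank. As $n$ grows, the deterministic variance moves forward along the interpolated graph of $j\mapsto j/r_j$. It may skip pieces, but it never turns back. In particular, $m$ distinct eigenvalues produce at most $m$ peaks.
- **One peak per degree (Theorem 2).** If the data eigenvalues are concave on a log-log plot, the limiting variance has exactly one peak at each scale $n\asymp d^\ell$ present in the kernel. This covers every $\vartheta\in[0,1]$, and interpolation with non-polynomial kernels. Without concavity, $m$ distinct data eigenvalues produce up to $\binom{m+\ell-1}{\ell}$ peaks at that scale, and this number is attained.
- **Exactly three shapes (Theorem 3).** For the three decays of [LLS21] at a fixed ridge, the three proposed shapes are exhaustive. Flattening the top of a power law can create a fourth shape, although the bias stays monotone and the variance unimodal.

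| Profile on $(0,1]$ | Variance, any $\vartheta$ | Peak at fixed total ridge $b$ | Risk at fixed ridge |
|---|---|---|---|
| flat, $1$ | ↗↘ | at $n/d=1+b$ | three shapes only |
| harmonic, $1/u$ | ↗↘ | at $n/d=1$ | three shapes only |
| polynomial, $u^{-\alpha}$, $\alpha>1$ | ↗↘ or ↘ | exists iff $b<1/(\alpha-1)$ | three shapes only |
| exponential, $e^{-\alpha u}$ | ↗↘ | always exists | three shapes only |
| $(1+\Lambda u)^{-\alpha}$, $1<\alpha<2$ | ↗↘ | always exists | can have two peaks |

*Table 1: Shapes of the deterministic curves at the scale $n\asymp d$.*

Section 2 sets up the problem, and Section 3 states the main results and compares them with earlier work. Section 4 discusses sharpness and the total risk, and Section 5 works out examples. The proofs are in the appendices.

## 2 Problem Settings and Preliminaries

### 2.1 Kernel ridge regression estimator

Let $x_1,\dots,x_n$ be i.i.d. inputs, with labels $f(x_i)$ corrupted by independent centered noise of variance $\sigma^2$. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a real separable Hilbert space and $0<\mathbb E k(x,x)<\infty$. Write $K$ for the kernel matrix and $b=n\lambda$. KRR predicts $k(x,X)^\top(K+bI)^{-1}y$ at $x$. Its variance given the inputs is $\sigma^2\mathtt V_n$, where
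$$\mathtt V_n(b)=\mathbb E_x\|(K+bI)^{-1}k(x,X)\|^2 .$$

Unless stated otherwise, the squared bias $\mathtt B_n(b)$ is averaged over a centered Gaussian process $f$ with covariance $k$. This is the kernel form of the random-effects model of [DW18]. The excess risk is $\mathtt B_n+\sigma^2\mathtt V_n$.

Put $L=\mathbb E\,\phi\otimes\phi$, $S=\sum_i\phi(x_i)\otimes\phi(x_i)$, $G=(S+b)^{-1}$, and
$$\mathtt M_n(b)=b\operatorname{tr}(LG)=\operatorname{tr}L-\mathbb E_x\,k(x,X)^\top(K+bI)^{-1}k(x,X).$$
The function $\mathtt M_n$ is concave, and
$$\mathtt V_n=\operatorname{tr}(LGSG)=\mathtt M_n',\qquad \mathtt B_n=b^2\operatorname{tr}(LG^2)=\mathtt M_n-b\,\mathtt V_n.\tag{2.1}$$

### 2.2 Background on spectral profiles

A *profile* is a nonzero nonincreasing function $s:(0,\infty)\to[0,\infty)$ with $\int\min(s,1)<\infty$. The profile of the kernel is $s(u)=\mu_{\lceil u\rceil}$, where the $\mu_i$ are the eigenvalues of $L$. For $\kappa>0$ set
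$$T(\kappa)=\int\frac{\kappa s}{s+\kappa}\,du,\qquad U(\kappa)=\int\frac{\kappa^2s}{(s+\kappa)^2}\,du,\qquad Y(\kappa)=T-U=\int\frac{\kappa s^2}{(s+\kappa)^2}\,du .$$
For $b>0$, the function $(b+T(\kappa))/\kappa$ decreases strictly from $\infty$ to $0$. Given a real sample size $\nu>0$, define $\kappa=\kappa(\nu,b)$ and the *deterministic variance* $V_s$ by
$$\nu\kappa=b+T(\kappa),\qquad V_s(\nu,b)=\frac{Y(\kappa)}{b+U(\kappa)}=\frac{Y/\kappa}{\nu-Y/\kappa}.\tag{2.2}$$
This is the usual deterministic equivalent [CBP21, CM24, MS24]. With $\mathrm D=\kappa\,d/d\kappa$ and $A=-\mathrm D\log(Y/\kappa)\in(0,2)$, differentiation gives
$$\mathrm DT=Y,\qquad \mathrm DY=(1-A)Y,\qquad \mathrm DU=AY=\int\frac{2\kappa^2s^2}{(s+\kappa)^3}\,du.\tag{2.3}$$

Suppose now that $s$ is integrable. Its completed graph is
$$\Gamma=\{(u,\mu)\in[0,\infty)^2:\ s(u+)\le\mu\le s(u-)\},\qquad s(0-):=\infty .$$
The coordinate $p=u-\mu\in\mathbb R$ parametrizes $\Gamma$ continuously, from the top of the spectrum to the bottom. The *spectral ratio* is
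$$\rho(p)=\frac{u\,\mu}{b+\int_u^\infty s}.\tag{2.4}$$
It extends continuously to $[-\infty,\infty]$ with $\rho(\pm\infty)=0$. For the profile of a kernel, $\Gamma$ is a staircase and $\rho=j/r_j$ at the corner $(j,\mu_{j+1})$.

For a function $F$ and $\delta\ge0$, let $\operatorname{peaks}_\delta(F)$ be the supremum of the integers $q$ for which there are points $t_0<\dots<t_{2q}$ with
$$F(t_{2i-1})>\delta+\max\{F(t_{2i-2}),F(t_{2i})\}\qquad(1\le i\le q).$$
It counts the peaks of prominence greater than $\delta$.

## 3 Main Results

### 3.1 Basic result

We measure the concentration of the features by
$$\varepsilon=\sup_{\|H\|\le1}\mathbb E\,\big|\langle\phi(x),H\phi(x)\rangle-\operatorname{tr}(LH)\big| .$$
Centered Gaussian features have $\varepsilon\le(2\operatorname{tr}L^2)^{1/2}$. Appendix C shows that $\varepsilon\to0$ for the kernels of Section 3.2.

**Theorem 1 (Time change).** *Let $s$ be an integrable profile and let $b>0$.*

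*(a) There is a nondecreasing function $p:(0,\infty)\to\mathbb R$ such that*
$$V_s(\nu,b)=\rho(p(\nu))\qquad\text{for all }\nu>0 .$$

*(b) If $s$ is the profile of the kernel, then for all $n\ge1$,*
$$\mathbb E\,\big|\mathtt V_n(b)-\rho(p(n))\big|\le C\,(\varepsilon/b+1/n)^{1/2},$$
*where $C$ depends only on an upper bound for $\operatorname{tr}L/b$.*

**Corollary 1 (Rule of signs).** *For every $\delta\ge0$,*
$$\operatorname{peaks}_\delta\big(V_s(\cdot,b)\big)\le\operatorname{peaks}_\delta(\rho).$$
*If $s$ takes $m$ distinct positive values, then $V_s(\cdot,b)$ has at most $m$ peaks. In the setting of Theorem 1(b), with $\eta=C(\varepsilon/b+1/n_0)^{1/2}$,*
$$\operatorname{peaks}_{\delta+2\eta}\big((\mathbb E\mathtt V_n(b))_{n\ge n_0}\big)\le\operatorname{peaks}_\delta(\rho).$$

*Proof.* The map $p$ sends an alternating sequence of points for $V_s$ to one for $\rho$ with the same values. The ratio $\rho$ increases along horizontal pieces of $\Gamma$ of positive height, and is nonincreasing along vertical pieces. With $m$ positive values it therefore has $m$ rising pieces. The last claim follows from Theorem 1(b). ∎

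**Remark.** In the same way, $V_s-v$ has no more sign changes than $\rho-v$ for any level $v$, and the maximum and total variation of $V_s$ are at most those of $\rho$. No smoothness or separation of the eigenvalues is assumed.

The rule also bears on fixed targets. For a target with eigen-coefficients $a_i$, the deterministic test error of [CBP21, MS24] is
$$(1+V_s)\Big(\sigma^2+\sum_i\frac{a_i^2\kappa^2}{(\mu_i+\kappa)^2}\Big).$$
The second factor is nonincreasing in $n$, so this error can rise only where $V_s$ rises.

### 3.2 Refined result

We next pass from the spectrum of the kernel to that of the data, and let the ridge vary with $n$.

**Assumption 1 (Data).** $x=\Sigma_d^{1/2}t\in\mathbb R^d$. The entries of $t$ are i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite. The norms $\|\Sigma_d\|$ are bounded. The eigenvalue distribution of $\Sigma_d$ converges to the law of $s(\omega)$, where $\omega$ is uniform on $(0,1)$ and $s$ is a bounded profile supported in $(0,1]$. We write $\tau=\int s$.

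**Assumption 2 (Kernel).** One of the following holds.

1. $k(x,x')=h(\langle x,x'\rangle/d)$, where $h(u)=\sum_jc_ju^j$ is entire, $c_j\ge0$, and $\limsup_d\mathbb E\,h(\|x\|^2/d)^2<\infty$.
2. $k(x,x')=h(\|x-x'\|^2/d)$, where $h(u)=\int e^{-wu}\pi(dw)$ for a finite positive measure $\pi$ on $[0,\infty)$. Here we put $c_j=(-2)^jh^{(j)}(2\tau)/j!$.

The second class contains the Gaussian and Laplace kernels. Define
$$d_\ell=d^\ell/\ell!,\qquad \gamma_\ell=\sum_{j>\ell}c_j\tau^j .$$
The constant $\gamma_1$ is the implicit regularization parameter of [LLS21]. Let $s_\ell$ be the profile on $(0,1]$ for which $s_\ell(\omega)$ has the law of $c_\ell\,s(\omega_1)\cdots s(\omega_\ell)$, with independent uniform $\omega_i$.

We call $s$ *log-log concave* if $v\mapsto\log s(e^v)$ is concave, with the value $-\infty$ allowed. Examples are $u^{-\alpha}$, $(1+\Lambda u)^{-\alpha}$ and $e^{-\alpha u}$. The class is closed under products, minima and truncation of the rank.

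**Theorem 2 (One peak per degree).** *Let Assumptions 1 and 2 hold. Fix $\ell\ge1$ with $c_\ell>0$, and fix $\vartheta\in[0,1]$ and $c\ge0$. If $c=0$, assume that infinitely many $c_j$ are positive.*

*(a) If $d\to\infty$, $n/d_\ell\to\nu\in(0,\infty)$ and $n\lambda\to c\nu^{1-\vartheta}$, then in probability*
$$\mathtt V_n\to V_\ell(\nu):=V_{s_\ell}(\nu,\gamma_\ell+c\nu^{1-\vartheta}),\qquad \mathtt B_n\to B_\ell(\nu):=(\gamma_\ell+U(\kappa))(1+V_\ell(\nu)),$$
*where $U$ and $\kappa$ are those used in (2.2) to define $V_\ell$. If instead $d_\ell\ll n\ll d_{\ell+1}$ and $n\lambda\to c$, then $\mathtt V_n\to0$ in probability.*

*(b) For every profile $s$, the bias $B_\ell$ is strictly decreasing.*

*(c) If $s$ is log-log concave, there is $\nu_\ell\in(0,\infty)$ such that $V_\ell$ is strictly increasing on $(0,\nu_\ell]$ and strictly decreasing on $[\nu_\ell,\infty)$.*

**Remark.** The schedule is $\lambda=\bar c\,n^{-\vartheta}$ with $\bar c=c\,d_\ell^{\vartheta-1}$. This normalization keeps the ridge bounded at the scale considered. If $n\lambda\to\infty$, the variance vanishes because $\mathtt V_n\le\operatorname{tr}L/(4n\lambda)$. For $\vartheta=1$ or $c=0$, Corollary 1 applies to $V_\ell$ without any concavity assumption.

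**Remark.** For a fixed target in the reproducing kernel Hilbert space $\mathcal H$, the bias is at most
$$\|f\|_{\mathcal H}^2\,\|b^2GLG\|\le\|f\|_{\mathcal H}^2\big(b/(4n)+\|L-S/n\|\big),$$
and $\mathbb E\|L-S/n\|^2\le\mathbb Ek(x,x)^2/n$. So for targets of bounded norm, the whole excess risk converges to $\sigma^2V_\ell$. Under (c) it is a single bell at each scale.

### 3.3 Related work

**Formulas for the risk.** Formula (2.2) has been established in many settings [DW18, CM24, MS24]. For high dimensional kernels, limits are known at the linear scale [EK10, BMR21], at the quadratic scale [PWZ24], and at all polynomial scales for isotropic data [XHM+22]. Rizzi, Wortsman Zurich and Loureiro [RWL26] treat polynomial kernels on Gaussian data with power-law covariance. For exponents below one they show that the variance survives at integer scales.

Theorems 1(b) and 2(a) are results of this type. We prove them to connect the shape theorems to the estimator, and make no claim of novelty for the formulas. Lemma 3 below allows unbounded profiles, so it also shows that each integer-scale curve of [RWL26] has a single peak.

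**Shapes of learning curves.** Monotone bias and unimodal variance were studied in isotropic models with explicit solutions [YYY+20, LD21]. Canatar, Bordelon and Pehlevan [CBP21] find at most one peak per learning stage for isotropic data. The works [NVKM21, MG21, BM22] produce several peaks from separated eigenvalue scales. Huang et al. [HYLA26] locate the singular peaks of vanishing-ridge regression with degenerate heterogeneous or dependent designs. We know of no earlier upper bound on the number of finite peaks for an arbitrary spectrum, and no earlier unimodality theorem for a general class of anisotropic spectra.

**Effective ranks.** Effective ranks determine the variance up to constant factors under suitable conditions [BLLT20, TB23]. The closest result to Theorem 1 is due to Zhou, Simon, Vardi and Srebro [ZSVS24]. They bound the ridgeless value of $1+V_s$ through $j/r_j$, and classify overfitting by the limit of this ratio. Bounds up to constants cannot count peaks. Theorem 1 provides an identity that preserves order.

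### 3.4 Proof framework

The numerator and denominator of $V_s$ turn out to be the images of those of $\rho$ under the same integral kernel, $2\kappa^2/(\mu+\kappa)^3$. This kernel is totally positive [Kar68]. After discretization it factors into operations that each replace one ratio by a value between it and its neighbor. Such operations preserve order along $\Gamma$. Reading total positivity as repeated corner cutting is an idea from geometric design [GM88].

For a varying ridge we study the level curves of $V_s$ in the $(\nu,b)$ plane. We use Prékopa's theorem to show that their rising parts are concave in logarithmic coordinates, whereas the schedules are convex. The passage to degree $\ell$ parallels the closure of increasing failure rates under convolution [BMP63].

## 4 Discussion on Risk Curves

### 4.1 Sharpness of the rule of signs

A slowly varying spectral ratio is reproduced by the variance almost without loss. The peak count is also attained at every degree.

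**Proposition 1.** *(a) Let $F:\mathbb R\to(0,\infty)$ be integrable and $C^1$, with $F'/F$ bounded, and let $b>0$. For large $\Lambda$ there is an integrable profile whose spectral ratio at height $\mu$ is $F(\Lambda^{-1}\log\mu)$, and for which*
$$\sup_\nu\big|V_s(\nu,b)-F(\Lambda^{-1}\log\kappa(\nu,b))\big|=O(1/\Lambda).$$

*(b) If the data profile takes $m$ distinct positive values and the ridge is constant, then $V_\ell$ has at most $\binom{m+\ell-1}{\ell}$ peaks. For all $m$ and $\ell$, some profile and kernel attain this number.*

### 4.2 Total risk under the three eigenvalue decays

Fix a total ridge $b>0$, and constants $\gamma\ge0$ and $\sigma>0$. The risk in Theorem 2 has the form
$$R(\nu)=(\gamma+U(\kappa))(1+V_s(\nu,b))+\sigma^2V_s(\nu,b).\tag{4.1}$$
We read the three decays of [LLS21] as population profiles on $(0,1]$. Other ranks and multiples of these profiles only rescale the parameters.

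**Theorem 3 (Three shapes).** *Let $s(u)=u^{-\alpha}$ with $\alpha\ge1$, or $s(u)=e^{-\alpha u}$ with $\alpha\ge0$, on $(0,1]$. For all $b,\gamma,\sigma$ as above, the set $\{\nu:R'(\nu)>0\}$ is empty or a bounded interval. Hence $R$ is decreasing (↘), bell-shaped (↗↘), or of double descent type (↘↗↘).*

The exponential profiles satisfy Assumption 1. The power laws are unbounded, so for them Theorem 3 is a statement about (4.1). This curve is the pointwise limit of the curves for $\min(s,M)$ as $M\to\infty$, with $b$ and $\gamma$ fixed. The top of the spectrum does affect the shape.

**Proposition 2 (A fourth shape).** *Let $1<\alpha<2$. There are $\Lambda,b,\sigma>0$ such that, for the linear kernel and the data profile $\Lambda(1+\Lambda u)^{-\alpha}$ on $(0,1]$, the limiting risk has at least two peaks. The limiting bias is strictly decreasing and the limiting variance has exactly one peak.*

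## 5 Closed-Form Examples

At a fixed total ridge, (2.3) gives
$$\mathrm DV_s=V_s\,[1-A(1+V_s)].\tag{5.1}$$
A peak therefore satisfies $A(1+V_s)=1$, which by (2.2) means $\nu=Y/(\kappa(1-A))$. Write $\xi=\kappa/(1+\kappa)$.

**Flat profile.** Here $T=\xi$ and $A=2\xi$. The peak satisfies $\nu=1/(1-\kappa^2)$ and $b=\kappa^2/(1-\kappa^2)$. This recovers the familiar location $\nu=1+b$.

**Harmonic decay.** Here $T=\log(1+\kappa)$ and $Y=A=\xi$. The peak is at $\nu=1$ for every $b$. A constant ridge lowers it without moving it from the rank.

**Polynomial decay.** With $a=1/\alpha$ we have $T=\kappa^{1-a}\int_0^{\kappa^a}(1+v^\alpha)^{-1}dv$, and hence
$$Y=(1-a)T+a\xi,\qquad U=a(T-\xi).\tag{5.2}$$
For $\alpha>1$ this gives
$$V_s-(\alpha-1)=\frac{\xi-(\alpha-1)b}{b+U}.$$
So $V_s$ starts at $\alpha-1$ as $\nu\to0$, and exceeds this value somewhere exactly when $b<1/(\alpha-1)$. By Lemma 3 it has one peak in that case and is strictly decreasing otherwise. At constant ridge, this is the exact threshold for the disappearance of the peak suggested in [LLS21].

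## 6 Conclusion

The oscillations of the variance are controlled by those of $j/r_j$, and log-log concave data profiles give one peak per polynomial degree. The shape statements are exact for the deterministic curves. They hold for the estimator up to the errors in Theorems 1(b) and 2(a), so smaller fluctuations at finite $d$ are not excluded. Theorems 1 and 3 keep $n\lambda$ fixed, and we do not know whether Theorem 3 extends to all schedules.

---

# Appendix

Appendix A proves the time change and its sharpness. Appendices B and C connect the deterministic curves to the estimator. Appendix D treats the shapes of the bias and variance, and Appendix E treats the total risk.

## A Proof of the time change

### A.1 Proof of Theorem 1(a)

**Step 1: an averaging identity.** For $\mu>0$ let $N(\mu)=|\{u:s(u)>\mu\}|$, and put
$$f(\mu)=\mu N(\mu),\qquad g(\mu)=b+\int s\,\mathbf 1\{s\le\mu\}\,du,\qquad w_\kappa(\mu)=\frac{2\kappa^2}{(\mu+\kappa)^3}.$$
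The point $(N(\mu),\mu)$ lies on $\Gamma$. Its parameter $p$ increases as $\mu$ decreases, and the spectral ratio there is $f(\mu)/g(\mu)$. For $y\ge0$,
$$\int_0^y\mu\,w_\kappa(\mu)\,d\mu=\frac{\kappa y^2}{(y+\kappa)^2},\qquad\int_y^\infty w_\kappa(\mu)\,d\mu=\frac{\kappa^2}{(y+\kappa)^2}.$$
By Fubini's theorem, $\int fw_\kappa=Y(\kappa)$ and $\int gw_\kappa=b+U(\kappa)$. Thus
$$V_s(\nu,b)=\frac{\int_0^\infty f(\mu)(\mu+\kappa)^{-3}d\mu}{\int_0^\infty g(\mu)(\mu+\kappa)^{-3}d\mu},\tag{A.1}$$
where $\kappa$ decreases strictly with $\nu$.

**Step 2: factorization.** Let $\kappa_1>\dots>\kappa_M>0$ and $y_1>\dots>y_M>0$, and set
$$W_{ij}=(\kappa_i+y_j)^{-3}=\frac12\int_0^\infty e^{-\kappa_it}e^{-y_jt}\,t^2\,dt .$$
The generalized Vandermonde determinant $\det(e^{a_it_j})$ is positive when $(a_i)$ and $(t_j)$ are strictly increasing. By the integral Cauchy–Binet formula, every minor of $W$ is positive.

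We use the Loewner–Whitney theorem (see [FZ00]). It states that an invertible matrix whose minors are all nonnegative is a product of positive diagonal matrices and matrices $I+tE_{i,i\pm1}$ with $t\ge0$. Here $E_{ij}$ denotes a matrix unit.

**Step 3: each factor preserves order.** Call a pair $\mathbf f,\mathbf g\in\mathbb R^M$ *ordered* if all $\mathbf g_i>0$ and $\mathbf f_i/\mathbf g_i=\rho(p_i)$ for some $p_1\le\dots\le p_M$. Applying a positive diagonal matrix to both vectors changes no ratio. Applying $I+tE_{i,i\pm1}$ changes only the $i$th ratio, to
$$\frac{\mathbf f_i+t\,\mathbf f_{i\pm1}}{\mathbf g_i+t\,\mathbf g_{i\pm1}}.$$
This number lies between $\rho(p_i)$ and $\rho(p_{i\pm1})$. By continuity it equals $\rho(p_i')$ for some $p_i'$ between $p_i$ and $p_{i\pm1}$, so the new pair is ordered. Consequently $(W\mathbf f,W\mathbf g)$ is ordered whenever $(\mathbf f,\mathbf g)$ is.

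**Step 4: passage to the limit.** Fix $\nu_1<\dots<\nu_q$. The functions $f$ and $g$ are bounded and locally Riemann integrable on $(0,\infty)$. We may therefore approximate the integrals in (A.1), for all $q$ values at once, by Riemann sums with nodes $y_1>\dots>y_M$ and weights $\Delta_j>0$, where $M\ge q$. By Step 1, the pair $\mathbf f_j=\Delta_jf(y_j)$, $\mathbf g_j=\Delta_jg(y_j)$ is ordered.

Enlarge the set $\{\kappa(\nu_i,b)\}$ to $M$ distinct positive numbers and apply Step 3. The approximations to $V_s(\nu_i,b)$ are then values of $\rho$ at nondecreasing parameters. Refine the sums and pass to a convergent subsequence in $[-\infty,\infty]^q$. This gives $p_1\le\dots\le p_q$ with $V_s(\nu_i,b)=\rho(p_i)$.

In the compact product space $[-\infty,\infty]^{(0,\infty)}$, consider the closed conditions $\rho(p(\nu))=V_s(\nu,b)$ and $p(\nu)\le p(\nu')$ for $\nu<\nu'$. We have shown that any finitely many of them can be satisfied, so all can be satisfied together. The resulting $p$ is finite because $V_s>0=\rho(\pm\infty)$. ∎

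### A.2 Proof of Proposition 1

(a) The hypotheses imply that $F$ and $F'$ are bounded. Set
$$q(t)=\frac{F(t/\Lambda)}{1+F(t/\Lambda)},\qquad Z(t)=b\exp\int_{-\infty}^tq,\qquad N(e^t)=e^{-t}q(t)Z(t).$$
For large $\Lambda$,
$$\frac{d}{dt}\log N(e^t)=(1-q)\Big(\frac{(F'/F)(t/\Lambda)}{\Lambda}-1\Big)<0 .$$
Also $\int_0^\mu N=Z(\log\mu)-b$ is bounded. Hence $N$ is the counting function of an integrable profile.

For this profile $f=qZ$ and $f+g=b+\int\min(s,\mu)\,du=Z$ at $t=\log\mu$, so $f/g=F(t/\Lambda)$. By (A.1), $V_s/(1+V_s)$ is the average of $q(\log\mu)$ with weight $Z(\log\mu)w_\kappa(\mu)$. Since $0<q<1$,
$$\min(1,\mu/\kappa)\le Z(\log\mu)/Z(\log\kappa)\le\max(1,\mu/\kappa).$$
The average of $|\log(\mu/\kappa)|$ under this weight is thus bounded by an absolute constant. The function $q$ is $O(1/\Lambda)$-Lipschitz and bounded away from $1$, which proves the claim.

(b) The profile $s_\ell$ takes at most $\binom{m+\ell-1}{\ell}$ positive values, so Corollary 1 gives the upper bound.

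For equality take $h(u)=u^\ell$ and $b=1$. Let $\theta_i=(\ell+1)^i$ for $1\le i\le m$. For small $\zeta>0$, let $s$ take the value $\zeta^{2\theta_i}$ on a set of length proportional to $\zeta^{-\theta_i}$. The set $\Theta$ of $\ell$-fold sums of the $\theta_i$ consists of $\binom{m+\ell-1}{\ell}$ distinct integers. Since $1\le b+U\le2$,
$$V_\ell\asymp\Big(\sum_i\zeta^{-\theta_i}\Big)^{-\ell}\ \sum_{\theta'\in\Theta}\zeta^{-\theta'}\min(\kappa,\zeta^{4\theta'}/\kappa),$$
with constants depending only on $m$ and $\ell$. For $\theta\in\Theta$, the last sum is at least $\zeta^\theta$ at $\kappa=\zeta^{2\theta}$, and is $O(\zeta^{\theta+1/2})$ at $\kappa=\zeta^{2\theta\pm1/2}$. For small $\zeta$, each of these disjoint intervals of $\kappa$ contains a peak. ∎

## B Proof of Theorem 1(b)

We use the classical leave-one-out argument for sample covariance matrices [BZ08, BS10].

**Lemma 1.** *For the profile of the kernel,*
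$$\mathbb E\,|\mathtt M_n(b)-T(\kappa(n,b))|\le C(\varepsilon+b/n),$$
*where $C$ depends only on an upper bound for $\operatorname{tr}L/b$.*

*Proof.* Rescale the kernel so that $b=1$, and put $\delta=\varepsilon+1/n$. Write $\phi_i=\phi(x_i)$, and let $G_i$ be $G$ with the $i$th sample removed. Set
$$M=\operatorname{tr}LG,\qquad M_i=\operatorname{tr}LG_i,\qquad l_i=\langle\phi_i,G_i\phi_i\rangle .$$
The Sherman–Morrison formula gives $G\phi_i=G_i\phi_i/(1+l_i)$ and
$$\Delta_i:=M_i-M=(1+l_i)\langle G\phi_i,LG\phi_i\rangle\in[0,\operatorname{tr}L].$$
We have $\sum_i\langle G\phi_i,LG\phi_i\rangle=\mathtt V_n\le\operatorname{tr}L$. Also $l_i\le\|\phi_i\|^2\le1+\operatorname{tr}L$ outside an event of probability at most $\varepsilon$. By exchangeability,
$$\mathbb E\Delta_i\le C\delta,\qquad\mathbb E\,\|\phi_i\|^2\Delta_i\le(\mathbb E\Delta_i+\varepsilon)\operatorname{tr}L\le C\delta.\tag{B.1}$$

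Let $\hat\kappa=(1+M)/n$ and $P=L(L+\hat\kappa)^{-1}$. Define $P_i$ in the same way from $M_i$, so that $\|P-P_i\|\le\Delta_i$. From $P=PG(S+I)$ and $\hat\kappa P=L-LP$ we obtain
$$e:=\frac{\operatorname{tr}P}{n}-\frac M{1+M}=\frac1n\sum_i\left[\frac{\langle\phi_i,PG_i\phi_i\rangle}{1+l_i}-\frac{\operatorname{tr}(LPG)}{1+M}\right].$$
Since $0\preceq LP\preceq L$ and $G\preceq G_i$, the two numerators differ by at most
$$|\langle\phi_i,P_iG_i\phi_i\rangle-\operatorname{tr}(LP_iG_i)|+(\|\phi_i\|^2+\operatorname{tr}L+1)\Delta_i .$$
The denominators differ by at most $|l_i-M_i|+\Delta_i$. The operators $G_i$ and $P_iG_i$ are contractions independent of $\phi_i$. The definition of $\varepsilon$ and (B.1) now give $\mathbb E|e|\le C\delta$.

Let $\Psi(\kappa)=(1+T(\kappa))/\kappa$. Then $\Psi(\hat\kappa)/n=1+e\ge1/(1+\operatorname{tr}L)$, and
$$-\mathrm D\log\Psi=\frac{1+U}{1+T}\ge\frac1{1+\operatorname{tr}L}.$$
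For $\kappa=\kappa(n,1)$ we have $\Psi(\kappa)=n$, so $|\log(\hat\kappa/\kappa)|\le C|e|$. Finally $\hat\kappa/\kappa=(1+M)/(1+T(\kappa))$, and hence $|M-T(\kappa)|\le C|e|$. ∎

Put $\bar M(b)=T(\kappa(n,b))$. By (2.2), $\partial_b\log\kappa=1/(b+U)$, and therefore
$$\bar M'(b)=V_s(n,b).\tag{B.2}$$
Normalize again to $b=1$, and note that $\delta\le C$. On $[1,\infty)$ we have $|\mathtt M_n''|\le2\operatorname{tr}L$, and $|\bar M''|\le C$ by (5.1). Apply Lemma 1 at the ridges $1$ and $1+\sqrt\delta$, and compare the derivatives with difference quotients. This gives
$$\mathbb E|\mathtt V_n(1)-V_s(n,1)|\le C\sqrt\delta .$$
Together with Theorem 1(a), this proves Theorem 1(b). ∎

## C Proof of Theorem 2(a)

### C.1 Auxiliary result

**Lemma 2.** *Under Assumptions 1 and 2, $\operatorname{tr}L$ converges and $\varepsilon\to0$. Let $T_d$ and $T_{s_\ell}$ denote the function $T$ for the profile of the kernel and for $s_\ell$. For each $y>0$,*
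$$T_d(y/n)\to\begin{cases}\gamma_\ell+T_{s_\ell}(y/\nu)&\text{if }n/d_\ell\to\nu,\\ \gamma_\ell&\text{if }d_\ell\ll n\ll d_{\ell+1}.\end{cases}$$

*Proof.* **Reduction to multilinear features.** Let $r=\|x\|^2/d$. It has bounded moments of every order and tends to $\tau$ in probability. Both kinds of kernel have a feature map
$$\phi(x)=\bigoplus_{j\ge0}g_j(r)\otimes(x/\sqrt d)^{\otimes j},\qquad\|g_j(\tau)\|^2=c_j .$$
For inner-product kernels, $g_j=\sqrt{c_j}$. For radial kernels, $g_j(r)$ is the function $w\mapsto e^{-wr}\sqrt{(2w)^j/j!}$ in $L^2(\pi)$. It is continuous at $r=\tau$ and satisfies $\|g_j(r)\|^2r^j\le h(0)$.

Let $\Pi$ set to zero the tensor entries that have a repeated index. For fixed $J$ define
$$\psi(t)=\bigoplus_{j\le J}d^{-j/2}\,g_j(\tau)\otimes(\Sigma_d^{1/2})^{\otimes j}\,\Pi\,t^{\otimes j}.$$
In each fixed degree, replacing $g_j(r)$ by $g_j(\tau)$ costs $o(1)$ in mean square, by uniform integrability. Inserting $\Pi$ costs $O(1/d)$, since it deletes $O(d^{j-1})$ entries. Moreover $\operatorname{tr}L=\mathbb Ek(x,x)\to\sum_jc_j\tau^j$ by Assumption 2. It follows that $\mathbb E\|\phi-\psi\|^2\to\gamma_J$. In trace norm, by Cauchy–Schwarz,
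$$\limsup_d\mathbb E\|\phi\otimes\phi-\psi\otimes\psi\|_1\le C\sqrt{\gamma_J},\tag{C.1}$$
where $C$ does not depend on $J$, and $\gamma_J\to0$ as $J\to\infty$.

**Concentration.** A related estimate for a single degree appears in [BVZ21]. Fix $0\preceq H\preceq I$ and let $F(t)=\|H^{1/2}\psi(t)\|$. Given $t$, choose a unit vector $v$ with $F(t)=\langle v,H^{1/2}\psi(t)\rangle$. The function $Q=\langle v,H^{1/2}\psi(\cdot)\rangle$ is affine in each coordinate, lies below $F$, and satisfies
$$\|\nabla Q(t)\|^2\le C_Jd^{-1}(1+\|t\|^2/d)^J.$$
This bound holds because the derivative of $t^{\otimes j}$ in a unit direction has norm at most $j\|t\|^{j-1}$.

Let $t^{(i)}$ be $t$ with $t_i$ replaced by an independent copy $t_i'$. Then $F(t)-F(t^{(i)})\le(t_i-t_i')\,\partial_iQ(t)$. The Efron–Stein inequality [BLM13, Theorem 3.1] gives
$$\operatorname{Var}F\le\sum_i\mathbb E\big(F(t)-F(t^{(i)})\big)_+^2\le\frac{C_J}d\Big(\mathbb E\max_i(t_i-t_i')^4\Big)^{1/2}=O(d^{-1/2}).$$
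As $\mathbb EF^2$ is bounded, $\mathbb E|F^2-\mathbb EF^2|\to0$ uniformly in $H$. A general contraction is handled by symmetrizing it and taking positive and negative parts. Now (C.1), with $J\to\infty$, gives $\varepsilon\to0$.

**Spectrum.** Different degrees of $\psi$ are orthogonal in expectation, so $\mathbb E\,\psi\otimes\psi$ is block diagonal. The second moment operator of $\Pi t^{\otimes j}$ is $j!\,\Pi\,\mathrm{Sym}$, where $\mathrm{Sym}$ projects onto symmetric tensors. The projection $\mathrm{Sym}-\Pi\,\mathrm{Sym}$ has rank $O(d^{j-1})$. Up to $O(1/d)$ in trace norm, the $j$th block is therefore an operator with eigenvalues
$$c_j\,\lambda_{i_1}(\Sigma_d)\cdots\lambda_{i_j}(\Sigma_d)/d_j,\qquad i_1\le\dots\le i_j .$$
There are $(1+o(1))d_j$ of these. Their contribution to $T$ at $\kappa=y/n$ tends to $0$ if $d_j\ll n$, and to $c_j\tau^j$ if $d_j\gg n$. It tends to $T_{s_\ell}(y/\nu)$ if $j=\ell$ and $n/d_\ell\to\nu$.

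The function $\mu\mapsto\kappa\mu/(\mu+\kappa)$ is $1$-Lipschitz. By the Lidskii–Mirsky inequality, the $\ell^1$ distance between ordered eigenvalue sequences is at most the trace-norm distance between the operators. Thus (C.1), with $J\to\infty$, completes the proof. ∎

### C.2 Positive ridge

Let $n/d_\ell\to\nu$. For fixed $b>0$, the number $y=n\kappa(n,b)$ solves $(b+T_d(y/n))/y=1$. By Lemma 2, the left side converges to a continuous strictly decreasing function of $y$, so the root converges. Lemma 1 gives
$$\mathtt M_n(b)\to M_\infty(b):=\gamma_\ell+T_{s_\ell}(\kappa)\quad\text{in }L^1,\qquad\text{where }\nu\kappa=b+\gamma_\ell+T_{s_\ell}(\kappa).$$
As in (B.2), $M_\infty'(b)=V_{s_\ell}(\nu,b+\gamma_\ell)$.

The functions $\mathtt M_n$ are concave. Bounding their derivatives by difference quotients shows that $\mathtt M_n(b_d)\to M_\infty(b)$ and $\mathtt V_n(b_d)\to M_\infty'(b)$ in probability whenever $b_d\to b>0$. By (2.1) and $Y=(b+\gamma_\ell+U)V_\ell$, the bias converges to
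$$\gamma_\ell+U+Y-bV_\ell=(\gamma_\ell+U)(1+V_\ell).$$
If $d_\ell\ll n\ll d_{\ell+1}$, the same argument gives $M_\infty\equiv\gamma_\ell$, so $\mathtt V_n\to0$.

### C.3 Vanishing ridge

In both regimes $n=O(d^{\ell+1})$. Choose $j>2\ell+2$ with $c_j>0$, and let $K^{(j)}$ have entries $(\langle x_i,x_{i'}\rangle/d)^j$. The Marcinkiewicz–Zygmund inequality and [BS10, Lemma B.26] give, for every $q\ge2$,
$$\mathbb E|\langle x_1,x_2\rangle/d|^q=O(d^{-q/2}),\qquad\mathbb E\big|(\|x_1\|^2-\operatorname{tr}\Sigma_d)/d\big|^q=O(d^{-q/2}).$$
The off-diagonal part of $K^{(j)}$ thus has expected squared Frobenius norm $O(n^2d^{-j})=o(1)$. Also $\max_i|\|x_i\|^2/d-\tau|\to0$ in probability. So $K^{(j)}\succeq\frac12\tau^jI$ with probability tending to one.

For inner-product kernels, $K\succeq c_jK^{(j)}$. For radial kernels,
$$K\succeq\int\frac{(2w)^j}{j!}\,E_wK^{(j)}E_w\,\pi(dw),\qquad E_w=\operatorname{diag}\big(e^{-w\|x_i\|^2/d}\big),$$
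and with probability tending to one $E_w\succeq e^{-2w\tau}I$ for all $w$. In both cases there is a constant $a>0$ such that $K\succeq aI$ with probability tending to one.

On this event, $k(x,X)^\top K^{-1}k(x,X)\le k(x,x)$ implies $|\mathtt M_n'|\le\operatorname{tr}L/a$ and $|\mathtt M_n''|\le2\operatorname{tr}L/a^2$ on $[0,\infty)$. Since $\gamma_\ell>0$, the functions $M_\infty$ and $M_\infty'$ are continuous at $0$. The convergence in C.2 therefore extends to $b_d\to0$, including $b_d=0$. ∎

## D Proofs for the bias and the variance

### D.1 Proof of Theorem 2(b)

Let $b=c\nu^{1-\vartheta}$, $\tilde T=\gamma_\ell+T$ and $\tilde U=\gamma_\ell+U$. The equation for $\kappa$ is
$$1=\frac{c\nu^{-\vartheta}}\kappa+\frac{\tilde T(\kappa)}{\nu\kappa}.$$
Its right side is strictly decreasing in both $\nu$ and $\kappa$. Hence $\kappa$, $\tilde T$ and $\tilde U$ decrease strictly with $\nu$, while $b$ does not decrease. The expression
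$$B_\ell=\tilde U\,\frac{b+\tilde T}{b+\tilde U}$$
is strictly increasing in $\tilde T$ and nondecreasing in $\tilde U$. It is nonincreasing in $b$, because $\tilde T\ge\tilde U$. ∎

### D.2 Proof of Theorem 2(c)

We prove a version that allows unbounded profiles.

**Lemma 3.** *Let $s$ be a log-log concave profile supported in $(0,1]$, and let $c_\ell>0$. Let $b(\nu)=\gamma+c\nu^{1-\vartheta}$, with $\gamma,c\ge0$, $\gamma+c>0$ and $\vartheta\in[0,1]$. Then $V(\nu)=V_{s_\ell}(\nu,b(\nu))$ either increases strictly and then decreases strictly, or decreases strictly throughout. The first alternative holds if $s$ is integrable.*

*Proof.* All spectral functions in this proof refer to $s_\ell$.

**Step 1: $A$ is strictly increasing.** Put $m(\kappa)=Y(\kappa)/\kappa$. Substituting $\omega_i=e^{v_i}$ gives
$$m(e^t)=\int_{(-\infty,0]^\ell}e^{\sum_iv_i}\Big(1+\exp\Big\{t-\log c_\ell-\sum_i\log s(e^{v_i})\Big\}\Big)^{-2}dv .$$
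The expression in braces is convex in $(t,v)$, and $z\mapsto-2\log(1+e^z)$ is concave and decreasing. The integrand is therefore log-concave. Prékopa's theorem [Pré73] states that marginals of log-concave functions are log-concave. Hence $A=-\mathrm D\log m$ is nondecreasing in $\kappa$.

The function $A$ is positive and real analytic. It is not constant, since $m$ is bounded. So it is strictly increasing. By (2.3) and $T(0+)=U(0+)=0$,
$$U(\kappa)=\int_0^\kappa A\,dT<A(\kappa)T(\kappa).\tag{D.1}$$

**Step 2: level curves.** Fix a level $v>0$. If $\nu v/(1+v)\ge m(0+)$, then $V(\nu)<v$ by (2.2). For smaller $\nu$, define $\kappa_v$ and $\beta$ by
$$m(\kappa_v)=\frac{\nu v}{1+v},\qquad\beta(\nu)=\nu\kappa_v-T(\kappa_v)=\frac{Y(\kappa_v)}v-U(\kappa_v).$$
Let $\kappa=\kappa(\nu,b(\nu))$. By (2.2), the four numbers
$$V(\nu)-v,\qquad m(\kappa)-m(\kappa_v),\qquad\kappa_v-\kappa,\qquad\beta(\nu)-b(\nu)\tag{D.2}$$
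have the same sign.

**Step 3: concavity of the rising part.** Evaluate $T,U,Y,A$ at $\kappa_v$, and let a dot denote $d/d\log\nu$. The definition of $\kappa_v$ gives $(\log\kappa_v)^{\textstyle\cdot}=-1/A$. By Step 1, $\chi=1-1/A$ is strictly decreasing in $\nu$. By (2.3),
$$\dot Y=\chi Y,\qquad\dot U=-Y,\qquad\dot\beta=Y(1+\chi/v).$$
Thus $\dot\beta$ vanishes at most once, and can change sign only from positive to negative. In particular, $I=\{\beta>0\}$ is an interval. By (D.1),
$$\dot\beta-\chi\beta=Y+\chi U=T-U/A>0 .$$
On the part of $I$ where $\dot\beta>0$ we therefore have
$$\big(\log(\dot\beta/\beta)\big)^{\textstyle\cdot}=\chi+\frac{\dot\chi}{v+\chi}-\frac{\dot\beta}\beta<0 .$$

**Step 4: comparison with the schedule.** The function $\dot b/b$ is nonnegative and nondecreasing. Hence $(\log(\beta/b))^{\textstyle\cdot}$ is strictly decreasing on the part of $I$ where $\dot\beta>0$, and negative where $\dot\beta<0$. On $I$, the ratio $\beta/b$ thus increases strictly and then decreases strictly, with either phase possibly empty.

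By (D.2), $\{V\ge v\}$ is an interval and $\{V=v\}$ has at most two points. This holds for every $v>0$. The function $V$ is continuous and positive, and $V\le1/(\nu-1)$ for $\nu>1$. The two alternatives follow.

As $\nu\to0$, the inequality $T(\kappa)/\kappa<\nu$ forces $\kappa\to\infty$. If $s$ is integrable, then $Y(\kappa)\to0$ and $U(\kappa)\to\int s_\ell>0$. So $V\to0$, which excludes the second alternative. ∎

For the harmonic profile with $\ell=1$, we have $Y\le1$ and $U\to\infty$, so the first alternative holds there too.

## E Proofs for the total risk

### E.1 Proof of Theorem 3

**Reduction to concavity.** Put $z=\gamma+\sigma^2$. By (4.1),
$$R+\sigma^2=\frac{(U+z)(T+b)}{U+b}.\tag{E.1}$$
Use $U$ as the variable. It increases strictly with $\kappa$, and so decreases with $\nu$. With $q=\sqrt A$, (2.3) gives $dT/dU=q^{-2}$. Hence $R'(\nu)>0$ exactly when
$$\Phi(U):=q^{-2}(U+z)(U+b)+(b-z)(T+b)<0 .$$
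Differentiation in $U$ gives
$$\Phi_U=\frac{2(U+b)}{q^3}\big[q-(U+z)q_U\big],\qquad\big[q-(U+z)q_U\big]_U=-(U+z)q_{UU}.$$

Suppose that $q$ is concave in $U$. Then $\Phi$ is first nonincreasing and then nondecreasing, so $\{\Phi<0\}$ is an interval. The corresponding interval of $\nu$ is bounded, because $R>\gamma$ and $R\to\gamma$ as $\nu\to\infty$. It remains to prove the concavity.

**Harmonic and polynomial decay.** Let $a=1/\alpha\in(0,1]$ and $\xi=\kappa/(1+\kappa)$. Applying $\mathrm D$ to the second identity in (5.2) gives $(a-A)Y=a\xi(1-\xi)$. Logarithmic differentiation of this identity gives
$$\mathrm DA=(a-A)(2\xi-A).$$
By (2.3),
$$(2\xi-A)Y=2\xi\kappa J,\qquad J=\int_0^1\frac{s^2(s-1)}{(s+\kappa)^3}\,du .$$
Using $(1-\xi)\kappa=\xi$, we obtain
$$\frac{dA}{dU}=\frac{\mathrm DA}{AY}=\frac{2aJ}{A\,(Y/\xi)^3}.$$
Since $s>1$ on $(0,1)$, the function $J$ is positive and decreasing in $\kappa$. In particular $A$ is increasing. Also, by (5.2),
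$$Y/\xi=a+(1-a)\int_0^1\frac{(1+\kappa)s}{s+\kappa}\,du$$
is nondecreasing in $\kappa$. So $A$ is concave in $U$, and hence so is $\sqrt A$.

**Exponential decay.** Let $\mathcal SF=F'''/F'-\frac32(F''/F')^2$ be the Schwarzian derivative, with a subscript indicating the variable. Put $I_j=\int s^2(s+\kappa)^{-j}du$. Then $T'=I_2$, $T''=-2I_3$ and $T'''=6I_4$. By Cauchy–Schwarz,
$$\mathcal S_\kappa T=6\,(I_2I_4-I_3^2)/I_2^2\ge0 .$$

Direct integration shows that $1/U$ is a constant multiple of $(1+1/\kappa)(1+e^{-\alpha}/\kappa)$, also when $\alpha=0$. This is a quadratic polynomial in $1/\kappa$. A quadratic has negative Schwarzian derivative, and Möbius changes of the argument or the value preserve that sign. So $\mathcal S_\kappa U<0$. The chain rule gives
$$\mathcal S_UT=\frac{\mathcal S_\kappa T-\mathcal S_\kappa U}{U'(\kappa)^2}>0 .$$
Finally, $q=(dT/dU)^{-1/2}$ satisfies $q_{UU}=-\frac12q\,\mathcal S_UT<0$. ∎

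### E.2 Proof of Proposition 2

The linear kernel has $\gamma=0$. Take $z=\sigma^2>(\alpha-1)^{-2}$ and put $a=1/\alpha>1/2$. Write $F_b(\kappa)$ for the right side of (E.1), now allowing $b=0$.

Start with $s(u)=(1+u)^{-\alpha}$ on $(0,\infty)$. Then $T=\kappa^{1-a}\int_{\kappa^a}^\infty(1+v^\alpha)^{-1}dv$. Hence $U=a(T+\xi)$ and
$$F_0=\alpha z+T-z\xi/U .$$
As $\kappa\to\infty$, we have $F_0\to z+1/(\alpha-1)<\alpha z$. As $\kappa\to0$, we have $T\asymp\kappa^{1-a}$ and $\xi/U\asymp\kappa^a=o(T)$, so $F_0$ tends to $\alpha z$ from above. There are therefore $\kappa_1>\kappa_2>\kappa_3$ with
$$F_0(\kappa_1)<F_0(\kappa_2)>F_0(\kappa_3).$$

These inequalities persist when $s$ is restricted to $(0,\Lambda]$ for large $\Lambda$. For the restricted profile, $T/U\to\infty$ as $\kappa\to0$. So there is $\kappa_4<\kappa_3$ with $F_0(\kappa_4)>F_0(\kappa_3)$.

All three inequalities persist for small $b>0$. For such $b$ we have $F_b>z$, and $F_b\to z$ as $\kappa\to0$. Hence $F_b$ has at least two peaks, and so does $R$.

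Replacing $s(u)$ by $\Lambda s(\Lambda u)$ only rescales $\kappa$ and $\nu$. The new profile is bounded, log-log concave and supported in $(0,1]$. Theorem 2 shows that $R$ is the limiting risk, and gives the claims about the bias and the variance. ∎
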